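\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\e}{\epsilon}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Cal}{\mathrm{Cal}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Fc}{\mathcal{F}}

\title{Online Recalibration with Bounded Harm\\ to Every Decision Maker}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A probabilistic forecast is often read by many decision makers whose losses the forecaster does not know. Recalibrating the forecast should not hurt any of them. We give an efficient online algorithm that makes any binary forecaster $\e$-calibrated against an adversary, while the \emph{total} regret to the original forecasts stays bounded for all time, simultaneously for every bounded proper loss. If the original forecasts have $b\ge C\log(1/\e)$ bits, the bound is $O(b/\e)$, and we prove that this is optimal. Calibration error $\e$ and average regret $\e^2$ for all losses at once take $\Theta(b/\e^3)$ rounds. For forecasts of unlimited precision, we determine exactly which families of bounded proper losses can be recalibrated together. In contrast to the batch setting, the family of all such losses cannot. With $K\ge3$ classes bounded regret is impossible, and the number of rounds needed at a fixed accuracy is $\Theta(2^{(K-2)b})$.
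\end{abstract}

\section{Introduction}

Recalibration changes the probabilities that a model reports, and so it changes the decisions of everyone who relies on the model. Before placing a recalibrator in front of a working system, one would like to know how much any of these users can lose. This paper answers that question when the data may be chosen by an adversary.

\paragraph{Background.}
\citet{KE17} introduced \emph{online recalibration}: turn a stream of baseline forecasts into calibrated ones that are nearly as accurate. They solved the problem by bucketing the baseline, and they asked which losses can serve as the measure of accuracy. Their answer was the proper losses, subject to boundedness and continuity conditions. \citet{OKS24} improved the rates. \citet{HTY26} then showed that $O(\e^{-3})$ rounds suffice for calibration error $\e$ and average regret $\e^2$, and that this is optimal for the squared loss. The two faster methods are built for one Lipschitz loss, which they must be told in advance.

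\paragraph{Recalibration for unknown users.}
A user who acts when a forecast exceeds a threshold has a discontinuous loss, and different users have different thresholds. We therefore measure the \emph{harm} done by a recalibrator, defined as its largest total regret to the baseline over all proper losses with values in $[0,1]$. Regret bounds that cover all these losses usually grow at least as $\sqrt T$ over $T$ rounds. We show that harm need not grow at all. The main idea is to move the baseline toward an internal forecast but to stop slightly short of it. A user whose decision is changed by such a move gains a definite margin, which pays for random fluctuations.

\paragraph{Example.}
Suppose that a hospital recalibrates a risk score. A screening program acts at a risk of $5\%$, a surgical team acts at $40\%$, and other users have thresholds that nobody has recorded. A lower squared loss is compatible with a steady excess of bad screening decisions. Under our algorithm, the excess cost to each user over the whole life of the system is bounded by a number that does not depend on how many patients are seen.

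\paragraph{Contributions.} Let $b$ be the number of bits in a baseline forecast. In this paper we:
\begin{itemize}
\item Give an algorithm that is $\e$-calibrated after $O(\e^{-3})$ rounds and whose harm is $O((b+\log(1/\e))/\e)$ for all time. It also competes with every monotone repair of the baseline (Theorem~\ref{thm:main}).
\item Prove matching lower bounds (Theorem~\ref{thm:lower}). For $\delta\le\e^2$ and $b\ge C\log(1/\delta)$, calibration error $\e$ and average harm $\delta$ take $\Theta(b/(\e\delta))$ rounds.
\item Characterize the families of bounded proper losses that admit online recalibration of real-valued forecasts (Theorem~\ref{thm:families}). This separates the online and batch settings.
\item Show that with $K\ge3$ classes harm is $\Omega(\sqrt T)$, and that the cost of precision rises from $b$ to $2^{(K-2)b}$ rounds (Theorem~\ref{thm:multi}).
\end{itemize}

\section{Background}

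We write $\Ind\{E\}$ for the indicator of $E$. A \emph{dyadic interval of depth $j$} has the form $[i2^{-j},(i+1)2^{-j})$. A number is \emph{$b$-bit} if it is a multiple of $2^{-b}$. We use the fact that a sum $S_n$ of $n$ independent uniform signs satisfies $\Exp|S_n|\ge(\Exp S_n^2)^{3/2}/(\Exp S_n^4)^{1/2}\ge\sqrt{n/3}$.

\subsection{Proper Losses and Decisions}

A loss $\ell(y,p)$ takes an outcome $y\in\{0,1\}$ and a forecast $p\in[0,1]$. Its \emph{slope} is $\psi_\ell(p)=\ell(0,p)-\ell(1,p)$. The expected loss under $y\sim\mathrm{Ber}(x)$ is $\ell(x,p)=\ell(0,p)-x\psi_\ell(p)$.

\begin{defn}
A loss is proper if $\ell(x,x)\le\ell(x,p)$ for all $x,p\in[0,1]$. We let $\Pc$ be the set of all proper losses with values in $[0,1]$.
\end{defn}

Any user with costs in $[0,1]$ who best-responds to the forecast incurs a loss in $\Pc$. The basic examples are the \emph{threshold losses}
\[
\ell_v(y,p)=v(1-y)\Ind\{p>v\}+(1-v)y\,\Ind\{p\le v\},\qquad v\in[0,1),
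\]
for which $\ell_v(y,p)-\ell_v(y,q)=(\Ind\{p>v\}-\Ind\{q>v\})(v-y)$. The next lemma is a finite form of the representation of \citet{Sch89}; see also \citet{KLST23}.

\begin{lemma}\label{lem:threshold}
Let $\ell$ be proper and let $r<r'$. Then $w=\psi_\ell(r')-\psi_\ell(r)\ge0$, and there is a $v\in[r,r']$ such that $\ell(x,r')-\ell(x,r)=w(v-x)$ for all $x$. Consequently, suppose that $\sum_{t\le T}[\ell_v(y_t,p_t)-\ell_v(y_t,p'_t)]\le A$ for all $v\in[0,1)$, where $A\ge0$. Then the same sum is at most $2A$ for every $\ell\in\Pc$.
\end{lemma}

\begin{proof}
The function $x\mapsto\ell(x,r')-\ell(x,r)$ is affine with slope $-w$. It is nonnegative at $r$ and nonpositive at $r'$, which gives the first claim. Now let $r_0<\dots<r_m$ be the values taken by the two sequences, and let $w_i,v_i$ belong to the pair $r_{i-1},r_i$. The sum for $\ell$ equals
\[
\sum_{i=1}^m w_i\sum_{t\le T}\big(\Ind\{p_t\ge r_i\}-\Ind\{p'_t\ge r_i\}\big)(v_i-y_t).
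\]
Each inner sum is the limit of the sums for $\ell_v$ as $v\to v_i$ within $[r_{i-1},r_i)$, so it is at most $A$. Finally, $\sum_iw_i=\psi_\ell(r_m)-\psi_\ell(r_0)\le2$.
\end{proof}

\subsection{Calibration in Online Learning}

The total calibration error of forecasts $p_1,\dots,p_T$ is
\[
\Cal_T=\sum_{r}\Big|\sum_{t\le T:\,p_t=r}(y_t-r)\Big|.
\]
Thus $\Cal_T/T$ is the $\ell_1$ calibration error used by \citet{KE17}. Every function $f$ with $|f|\le1$ satisfies $\sum_{t\le T}f(p_t)(y_t-p_t)\le\Cal_T$.

\begin{defn}
An algorithm is $\e$-calibrated if $\limsup_{T\to\infty}\Cal_T/T\le\e$ a.s.\ against every adversary.
\end{defn}

\section{Online Recalibration for All Losses}

At each step $t=1,2,\dots$:
\begin{algorithmic}[1]
\State The adversary reveals a baseline forecast $q_t\in[0,1]$.
\State The algorithm chooses a distribution over forecasts.
\State The adversary, knowing the past and this distribution, chooses $y_t\in\{0,1\}$.
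\State The algorithm draws its forecast $p_t$, and both $p_t$ and $y_t$ are revealed.
\end{algorithmic}
Since the adversary chooses $q_t$, the protocol covers any baseline learner with any covariates. The baseline is \emph{$b$-bit} if every $q_t$ is.

\begin{defn}
The regret under $\ell$ and the harm at time $T$ are
\[
R_T(\ell)=\sum_{t=1}^T\big[\ell(y_t,p_t)-\ell(y_t,q_t)\big],\qquad H_T=\sup_{\ell\in\Pc}R_T(\ell).
\]
\end{defn}

Neither quantity is divided by $T$, and the worst loss is chosen after seeing the whole run.

\section{Algorithms for Online Recalibration}

Our algorithm keeps an internal forecast $\mu_t$. When the baseline is far from $\mu_t$, it reports a value slightly on the baseline's side of $\mu_t$. When the baseline is close, it reports a rounded copy of the baseline. Some rounding is needed, because calibration requires forecast values to be reused. A fixed grid would keep hurting the users whose thresholds lie inside a bucket, so we split every bucket after a fixed number of uses.

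\paragraph{Outputs.}
Fix a power of two $N\ge4$, and let $h=1/N$ and $Z=\{0,h,\dots,1\}$. The algorithm maintains a partition of $[0,1]$ into \emph{buckets}. Initially these are the $N$ dyadic intervals of length $h$ and the singleton $\{1\}$. In round $t$ it draws a point $z_t\in Z$ with mean $\mu_t$ and outputs $\phi_t(z_t)$, where
\[
\phi_t(z)=\begin{cases}
z-2h&\text{if }q_t<z-2h,\\
z+2h&\text{if }q_t>z+2h,\\
\text{the left endpoint of the bucket containing }q_t&\text{otherwise.}
\end{cases}
\]
We call the round a \emph{shift} in the first two cases and a \emph{copy} in the third.

\paragraph{Bettors.}
We choose $\mu_t$ by defensive forecasting \citep{VTS05}, with randomization between two neighboring points as in \citet{Fos99}. A bettor with stakes $a_t\in\{-1,0,1\}$ has capital $\prod_{t\le T}(1+ha_t(y_t-\mu_t))$ at time $T$. Let
\[
d_t(v)=\Ind\{p_t>v\}-\Ind\{q_t>v\}
\]
record how we change the decision at threshold $v$. We use three families of bettors, each with a prior:
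\begin{enumerate}
\item stakes $a_t=\sigma(p_t)$, where $\sigma$ assigns independent uniform signs to the dyadic rationals;
\item stakes $a_t=-d_t(v)$, where $v$ is uniform on $[0,1)$;
\item stakes $a_t=\Ind\{q_t>v\}$, where $v$ is uniform on $[0,1)$.
\end{enumerate}
Let $W_t$ be the capital at time $t$, averaged over each prior and then over the three families. Then $W_0=1$. Given the past and $q_t$, every stake in round $t$ is a function of $z_t$. Hence
\begin{equation}\label{eq:wealth}
W_t=W_{t-1}+s_t(z_t)(y_t-\mu_t),
\end{equation}
where $s_t(z)$ is $h$ times the average, over bettors, of the current capital multiplied by the stake that would be placed if $p_t=\phi_t(z)$. The function $s_t$ is known before $\mu_t$ is chosen.

\begin{algorithm}[t]
\caption{Recalibration with bounded harm}\label{alg:main}
\begin{algorithmic}[1]
\Require A power of two $N\ge4$
\For{$t=1,2,\dots$}
\State Observe $q_t$.
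\If{$s_t(0)\le0$} let $\pi_t$ be the point mass at $0$.
\ElsIf{$s_t(1)\ge0$} let $\pi_t$ be the point mass at $1$.
\Else
\State Find by bisection a point $z\in Z$ with $s_t(z)>0\ge s_t(z+h)$.
\State Let $\pi_t$ be the distribution on $\{z,z+h\}$ under which $s_t$ has mean zero.
\EndIf
\State Let $\mu_t$ be the mean of $\pi_t$. Draw $z_t\sim\pi_t$ and output $p_t=\phi_t(z_t)$.
\State Observe $y_t$ and update the capitals.
\State If a bucket other than $\{1\}$ has been used in $N^2$ copies, replace it by its two halves.
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} gives the full procedure. New buckets start with a count of zero. The algorithm needs no knowledge of the loss, the horizon or the precision of the baseline.

\subsection{Calibration and Accuracy}

\paragraph{Notation.}
All the randomness in our bounds enters through one variable, $\Lambda=\ln(3\sup_tW_t)$. For $v\in[0,1)$, let $j_T(v)$ be the least $j\ge\log_2N$ such that the dyadic interval of depth $j$ containing $v$ has none of $q_1,\dots,q_T$ in its interior. If the baseline is $b$-bit and $2^b\ge N$, then $j_T(v)\le b$ for all $v$ and $T$. Since $|z_t-\mu_t|\le h$ and buckets have length at most $h$, in every round
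\begin{equation}\label{eq:close}
|p_t-\mu_t|\le4h.
\end{equation}

\begin{lemma}[The bettors gain little]\label{lem:bet}
For $\beta\in(0,1)$ we have $\Pr(\Lambda>\ln(3/\beta))\le\beta$, and hence $\Exp\Lambda\le3$. Moreover, on every run, if bettors of prior mass at least $\rho$ in one family have all used the stakes $a_1,\dots,a_T$, then
\[
\sum_{t\le T}a_t(y_t-\mu_t)\le h\sum_{t\le T}|a_t|+N\big(\Lambda+\ln(1/\rho)\big).
\]
\end{lemma}

\begin{proof}
In each of the algorithm's three cases, $\Exp_{z\sim\pi_t}[s_t(z)](y-\mu_t)\le0$ for both values of $y$. By \eqref{eq:wealth}, $W_t$ is a nonnegative supermartingale. Ville's maximal inequality gives the tail bound. For the second claim, the common capital of the given bettors is at most $3W_T/\rho\le e^\Lambda/\rho$. Take logarithms and use $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$.
\end{proof}

The next lemma is the center of the argument. The term $h\sum_t|a_t|$ above may grow linearly, but on shifts it is canceled by the margin that we left.

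\begin{lemma}[Regret at one threshold]\label{lem:regret}
For all $T$ and $v\in[0,1)$, we have $R_T(\ell_v)\le N(6j_T(v)+\Lambda)$.
\end{lemma}

\begin{proof}
Let $j=j_T(v)$, and let $I$ be the dyadic interval of depth $j$ containing $v$. No $p_t$ with $t\le T$ lies in the interior of $I$. Indeed, the points of $Z$ do not. If the left endpoint of a bucket does, then so does the whole bucket, which therefore contains no $q_t$. Thus $d_t(\cdot)$ is constant on $I$ for each $t\le T$. Lemma~\ref{lem:bet}, applied to the second family with $\rho=2^{-j}$, gives
\begin{align*}
R_T(\ell_v)&=\sum_{t\le T}d_t(v)(\mu_t-y_t)+\sum_{t\le T}d_t(v)(v-\mu_t)\\
&\le N(\Lambda+j)+\sum_{t\le T:\,d_t(v)\ne0}\big[h+d_t(v)(v-\mu_t)\big].
\end{align*}

Consider a shift. If $d_t(v)=1$, then $v<p_t=z_t-2h\le\mu_t-h$. If $d_t(v)=-1$, then $v\ge p_t=z_t+2h\ge\mu_t+h$. In both cases the bracket is nonpositive.

Consider a copy with $d_t(v)\ne0$. Then $p_t\le v<q_t$, so $|v-\mu_t|\le4h$ and the bracket is at most $5h$. The bucket used contains both $v$ and $q_t>v$. Its depth is less than $j$, since otherwise $q_t$ would be interior to $I$. At most $j$ such intervals contain $v$, and each is used in at most $N^2$ copies. The copies therefore contribute at most $5h\cdot jN^2=5jN$.
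\end{proof}

Splitting creates new forecast values slowly enough to preserve calibration.

\begin{lemma}[Calibration]\label{lem:cal}
For every baseline and all $T$, we have $\Cal_T\le6T/N+N^2+N\Lambda$.
\end{lemma}

\begin{proof}
Each split adds one possible output, so the number of values used by time $T$ is $n\le N+1+T/N^2$. For each used value $r$, let $\sigma(r)$ be the sign of $\sum_{t\le T:p_t=r}(y_t-\mu_t)$. The bettors of the first family with these signs have prior mass $2^{-n}$. By Lemma~\ref{lem:bet} and \eqref{eq:close},
\[
\Cal_T\le4hT+hT+N(\Lambda+n\ln2).
\]
The claim follows because $(N+1)\ln2\le N$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Suppose that the baseline is $b$-bit, with $2^b\ge N$. Against every adversary, Algorithm~\ref{alg:main} satisfies the following for all $T$ simultaneously:
\begin{enumerate}
\item[(a)] $\Cal_T\le6T/N+N^2+N\Lambda$;
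\item[(b)] $H_T\le2N(6b+\Lambda)$;
\item[(c)] for every $\ell\in\Pc$ and every nondecreasing $g:[0,1]\to[0,1]$,
\[
\sum_{t\le T}\big[\ell(y_t,p_t)-\ell(y_t,g(q_t))\big]\le2\Cal_T+10T/N+2N(b+\Lambda).
\]
\end{enumerate}
Here $\Exp\Lambda\le3$, and $\Lambda\le\ln(3/\beta)$ with probability at least $1-\beta$. A round takes $O(b\log N)$ arithmetic operations.
\end{theorem}

\begin{proof}
Part (a) is Lemma~\ref{lem:cal}. Part (b) follows from Lemmas~\ref{lem:threshold} and~\ref{lem:regret}.

For (c), fix $v$ and put $a_t=\Ind\{g(q_t)>v\}$. Since $(\Ind\{p_t>v\}-a_t)(v-p_t)\le0$, the sum for $\ell_v$ is at most $\sum_t(\Ind\{p_t>v\}-a_t)(p_t-y_t)$. If $a_t$ is constant, this is at most $\Cal_T$. Otherwise $a_t=\Ind\{q_t>u\}$ for some $b$-bit $u<1$, and all bettors of the third family in $[u,u+2^{-b})$ use these stakes. By Lemma~\ref{lem:bet} and \eqref{eq:close}, the sum is then at most
\[
\Cal_T+\sum_ta_t(y_t-p_t)\le\Cal_T+5hT+N(b+\Lambda).
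\]
Now apply Lemma~\ref{lem:threshold}.

It remains to bound the running time. The average capital of the first family is $\prod_r(U_r^++U_r^-)/2$, where $U_r^\pm=\prod_{t:p_t=r}(1\pm h(y_t-\mu_t))$. An evaluation of $s_t$ or an update involves one factor of this product. For the other two families, it requires summing or rescaling the capitals on one interval with $b$-bit endpoints. A segment tree with lazy updates does this in $O(b)$ operations. Locating a bucket also costs $O(b)$, since splits beyond depth $b$ change no output and can be skipped. Bisection uses $O(\log N)$ evaluations.
\end{proof}

Taking $N$ of order $1/\e$ gives an $\e$-calibrated algorithm with $\Exp\sup_TH_T=O(b/\e)$. The harm bound can also be made certain. As soon as $W_t>1/\beta$, output the baseline from then on. Since $W_t\le2W_{t-1}$, part (b) then holds on every run with $\ln(6/\beta)$ in place of $\Lambda$. The switch occurs with probability at most $\beta$.

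\paragraph{Real-valued baselines.}
Lemmas~\ref{lem:regret} and~\ref{lem:cal} make no assumption on precision. For $j\ge\log_2N$, the set $\{v:j_T(v)>j\}$ has measure at most $T2^{-j}$, so $\int_0^1j_T(v)\,dv\le\log_2(NT)+2$. If $\psi_\ell$ is $L$-Lipschitz, refining the partition in Lemma~\ref{lem:threshold} gives $R_T(\ell)=\int_0^1R_T(\ell_v)\psi_\ell'(v)\,dv$. The same algorithm therefore has regret $O(LN(\log(NT)+\Lambda))$ for all such proper losses at once, on any baseline.

\subsection{Optimality}

Both the factor $1/\e$ and the factor $b$ are unavoidable. The first bound below applies however slowly calibration is reached. The second holds at a finite horizon, for a sequence and a loss that are fixed in advance.

\begin{theorem}\label{thm:lower}
There are absolute constants $0<c<1<C$ such that the following hold for $0<\e\le c$.
\begin{enumerate}
\item[(a)] Let $b\ge C\log_2(1/\e)$. If an algorithm is $\e$-calibrated for $b$-bit baselines, then some adversary with a $b$-bit baseline forces $\sup_TH_T\ge cb/\e$ with probability at least $0.9$.
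\item[(b)] Let $b\ge18$ and $T\le2^{b/3}$. If an algorithm has $\Exp\Cal_T\le\e T$ on every sequence with a $b$-bit baseline, then for some such sequence and some $v$,
\[
\Exp R_T(\ell_v)\ge c\min\{b/\e,\ \sqrt{bT},\ T\}.
\]
\end{enumerate}
\end{theorem}

In both proofs the outcomes are fair coins and the baseline is slightly below $1/2$, so calibration forces the algorithm to raise it. The baseline moves downward over time. It thus keeps reaching thresholds that have had no opportunity to benefit from being raised.

\begin{proof}[Proof of (a)]
Let $\eta=2\e$ and $n=\lfloor b/(256\eta^2)\rfloor$, so that $n\ge1/\eta$ if $c$ is small. Let $v_1>\dots>v_M$ be the $b$-bit points of $[\frac12-2\eta,\frac12-\eta]$. There are $M\ge\lfloor\eta2^b\rfloor$ of them. The outcomes are independent fair coins. In phase $j$ the adversary shows $q_t=v_j$, and it \emph{counts} a round if $p_t>v_j$. The phase ends after $n$ counted rounds. After phase $M$ the baseline is arbitrary. If some phase never ends, the law of large numbers gives $\liminf_T\Cal_T/T\ge\eta>\e$. So almost surely every phase ends.

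The law of the run is unchanged if counted rounds read their outcomes from one list of fair coins and all other rounds read from a second, independent list. Let $X_j$ be the sum of $\frac12-y_t$ over the counted rounds of phase $j$. The $X_j$ are i.i.d.\ functions of the first list. Choose $x\in[3\eta,4\eta]$ such that $n(\frac12-x)$ is an integer. The standard lower bound on binomial coefficients and the inequality $\mathrm{KL}(\frac12-x\,\|\,\frac12)\le4x^2$ give
\[
\Pr(X_j\ge3\eta n)\ge\frac{e^{-4x^2n}}{n+1}\ge\frac{e^{-b/4}}{n+1}.
\]
For large $C$, this is at least $10/M$. Hence the first index $J$ maximizing $X_j$ satisfies $X_J\ge3\eta n$ except with probability $e^{-10}$.

Condition on the first list, which fixes $v=v_J$. Before phase $J$ we have $q_t>v$. So $R_t(\ell_v)$ changes only when $p_t\le v$, and it then changes by $y_t-v$. These rounds are not counted, and their outcomes are fresh coins. Since $v\le\frac12-\eta$, Hoeffding's lemma shows that $\exp(-8\eta R_t(\ell_v))$ is a supermartingale up to the start of phase $J$. At that time the regret is therefore at least $-1/\eta$, except with probability $e^{-8}$. During phase $J$ it increases by at least $X_J-2\eta n$. With probability at least $0.9$ it reaches $\eta n-1/\eta$, which is at least $cb/\e$ for suitable constants.
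\end{proof}

\begin{proof}[Proof of (b)]
Assume $\e\le2^{-13}$, and set
\[
k=\min\{T,\lfloor b/3\rfloor\},\qquad L=\min\{\lfloor T/k\rfloor,\lfloor(2^{13}\e)^{-2}\rfloor\},\qquad \eta=\frac1{32\sqrt L},\qquad G=\Big\lfloor\frac T{kL}\Big\rfloor .
\]
We have $(G2^k+1)/\eta\le64T2^k\le2^b$. So $[\frac12-2\eta,\frac12-\eta]$ contains $G$ disjoint half-open intervals of length $2^{k-b}$ with $b$-bit endpoints. Number them from right to left.

\emph{The sequence.} The outcomes are independent fair coins. There are $G$ blocks, each with $k$ phases of $L$ rounds; any leftover rounds have $q_t=0$. Block $g$ performs a binary search in interval $g$. During a phase, $q_t$ is the midpoint of the current interval. Let $X$ be the sum of $\frac12-y_t$ over the phase. The search keeps the upper half if $X>0$ and the lower half otherwise. This random sequence does not depend on the algorithm.

\emph{A block in which the baseline is raised.} Call a round \emph{low} if $p_t\le\frac12-\eta$. The sum of $y_t-p_t$ over low rounds is at most $\Cal_T$, so the expected number of low rounds is at most $\e T/\eta$. Since $GkL\ge T/2$, we can fix a block whose number $n$ of low rounds satisfies
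\[
\Exp n\le2\e kL/\eta\le kL/128.
\]
Let $v$ be the left endpoint of this block's final interval. Replace all rounds after the block by $q_t=y_t=0$, which does not affect the algorithm until the block ends. Round $t$ contributes
\begin{equation}\label{eq:twoterms}
\Ind\{q_t\le v\}(v-y_t)+\Ind\{p_t\le v\}(y_t-v)
\end{equation}
to $R_T(\ell_v)$. After the block this is nonnegative. Before the block the first term vanishes. The second term then has nonnegative mean, because $v<\frac12$ depends only on later coins.

\emph{Regret within the block.} We have $q_t\le v$ exactly in the phases with $X>0$. The first terms of \eqref{eq:twoterms} therefore have expected sum at least
\[
k\big(\Exp\max\{X,0\}-2\eta L\big)\ge k\sqrt L\Big(\frac17-\frac1{16}\Big).
\]
The second terms sum to at least $-S(v)$, where $S(u)$ is the sum of $\Ind\{p_t\le u\}(\frac12-y_t)$ over the block. There are $2^k$ possible values $u$ of $v$. For each of them only low rounds contribute to $S(u)$, so Hoeffding's lemma gives $\Exp\exp(\lambda S(u)-\lambda^2n/8)\le1$ for $\lambda>0$. Sum over $u$, apply Jensen's inequality and take $\lambda=32/\sqrt L$. This gives
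\[
\Exp S(v)\le\frac{k\ln2}\lambda+\frac{\lambda\,\Exp n}8\le\frac{k\sqrt L}{16}.
\]
Altogether $\Exp R_T(\ell_v)\ge k\sqrt L/56\ge c\min\{b/\e,\sqrt{bT},T\}$. The coins determine the sequence and $v$, so some fixed choice of the coins attains this bound.
\end{proof}

\paragraph{Convergence rates.}
The two theorems determine the number of rounds up to absolute constants.

\begin{corollary}\label{cor:rate}
Let $\e\le c$, $0<\delta\le\e^2$ and $b\ge C\log_2(1/\delta)$, with $C$ a large enough constant. The least $T$ at which an algorithm can guarantee $\Exp\Cal_T\le\e T$ and $\Exp H_T\le\delta T$ for all $b$-bit baselines is $\Theta(b/(\e\delta))$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} with $N\in[12/\e,24/\e)$ needs $T=O(\e^{-3}+b/(\e\delta))$, and the second term dominates. Conversely, let $T<c^2b/(\e\delta)$. Then $T\le2^{b/3}$, and each of $cb/\e$, $c\sqrt{bT}$ and $cT$ exceeds $\delta T$. Apply Theorem~\ref{thm:lower}(b).
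\end{proof}

Table~\ref{tab:rates} compares the case $\delta=\e^2$ with earlier work. Protecting every decision maker costs a factor of $\Theta(b)$ more rounds than protecting the squared loss alone.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Method&Losses protected&Rounds\\
\midrule
\citet{KE17}&proper, with continuity conditions&$O(\e^{-8})$\\
\citet{OKS24}&one given Lipschitz proper loss&$O(\e^{-4})$\\
\citet{HTY26}&one given Lipschitz proper loss&$\Theta(\e^{-3})$\\
Algorithm~\ref{alg:main}&all bounded proper losses at once&$\Theta(b\,\e^{-3})$\\
\bottomrule
\end{tabular}
\caption{Rounds needed for calibration error $\e$ and average regret $\e^2$. The first three rates are for the squared loss, as tabulated by \citet{HTY26}.}\label{tab:rates}
\end{table}

\subsection{Families of Losses and Multiclass Prediction}

By Theorem~\ref{thm:lower}, no algorithm protects all of $\Pc$ when the baseline has unlimited precision. We now determine which families can be protected, and then turn to more than two classes.

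\paragraph{Notation.}
With $K$ classes, $p_t$ and $q_t$ lie in the probability simplex and $y_t$ is a standard basis vector. We define $\Cal_T$ with the $\ell_1$ norm in place of the absolute value; for $K=2$ this doubles the earlier definition. A loss is a vector $\ell(p)\in[0,1]^K$ with one entry per outcome. It is proper if $\langle\ell(x),x\rangle\le\langle\ell(p),x\rangle$ for all $x,p$, and its slope is $\psi_\ell(p)=(\ell_i(p)-\ell_K(p))_{i<K}$. Regret and harm are defined as before. A forecast is $b$-bit if all its coordinates are.

Both upper bounds below use the following lemma. It combines two standard tools, multiobjective online learning \citep{LNPR22} and loss outcome indistinguishability \citep{GHKRW23}.

\begin{lemma}\label{lem:cover}
Let $\Lc$ be a family of proper losses with values in $[0,1]$, and let $\gamma\in(0,1)$. Let $\Fc$ be a finite set of maps into $[-1,1]^{K-1}$. Suppose that each $\psi_\ell$, $\ell\in\Lc$, is within $\gamma$ of some $f\in\Fc$ in every coordinate and at every possible baseline value. There is a constant $C_K$ such that, for $T\ge C_K\gamma^{-2}(\gamma^{1-K}+\ln|\Fc|)$, some algorithm guarantees $\Exp\Cal_T\le\gamma T$ and $\Exp\sup_{\ell\in\Lc}R_T(\ell)\le4\gamma T$.
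\end{lemma}

\begin{proof}
Forecast in a $\gamma/2$-net of the simplex for the $\ell_1$ norm, of size $O_K(\gamma^{1-K})$. Take as experts the maps $a(q,p)=(-f(q),0)$ for $f\in\Fc$, and the maps $a(q,p)=\sigma(p)$ for all functions $\sigma$ from the net to $\{\pm1\}^K$. Run exponential weights with gains $\langle a(q_t,p_t),y_t-p_t\rangle$.

For any distribution of $y_t$, forecasting the nearest net point holds the expected gain of the weighted average expert to $\gamma/2$. By the minimax theorem, some distribution of $p_t$ does so for every $y_t$, and we use it. Exponential weights over $m$ experts has regret $O(\sqrt{T\ln m})$ \citep{CBL06}. So the total gain $\Gamma$ of the best expert satisfies $\Exp\Gamma\le\gamma T$. Clearly $\Cal_T\le\Gamma$. By properness,
\[
R_T(\ell)\le\sum_t\langle\ell(p_t)-\ell(q_t),y_t-p_t\rangle\le\Cal_T+\sum_t\langle(-\psi_\ell(q_t),0),y_t-p_t\rangle\le2\Gamma+2\gamma T.\qedhere
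\]
\end{proof}

\paragraph{Which families admit recalibration.}
Return to binary outcomes. Say that $\Lc\subseteq\Pc$ \emph{admits online recalibration} if for every $\e>0$ there are a horizon $T$ and an algorithm with $\Exp\Cal_T\le\e T$ and $\Exp\sup_{\ell\in\Lc}R_T(\ell)\le\e T$ against every adversary. Here the baseline may take any values in $[0,1]$.

\begin{theorem}\label{thm:families}
A family $\Lc\subseteq\Pc$ admits online recalibration if and only if, for every $a\in(0,\frac12)$, the slopes $\{\psi_\ell:\ell\in\Lc\}$ are totally bounded in the uniform norm on $[a,1-a]$.
\end{theorem}

\begin{proof}
Suppose that the condition holds. By Lemma~\ref{lem:threshold}, clipping $q_t$ to $[\gamma,1-\gamma]$ increases any loss in $\Pc$ by at most $2\gamma$. Apply Lemma~\ref{lem:cover} to the clipped baseline with $\gamma=\e/6$.

Now suppose that it fails for some $a$. Then there are $\gamma>0$ and an infinite sequence of slopes with pairwise distances above $2\gamma$ on $[a,1-a]$. For each pair, there are a point of $[a,1-a]$ and a level $\alpha\in\gamma\mathbb Z\cap[-1,1]$ such that one slope is at most $\alpha$ there and the other is at least $\alpha+\gamma$. Color the pair by $\alpha$ and by whether the earlier slope is the larger one. Ramsey's theorem gives an infinite subsequence of one color. Take any $m$ of its members and reverse their order if necessary. We obtain slopes $\psi_1,\dots,\psi_m$ and points $x_1,\dots,x_{m-1}$ with $\psi_i(x_i)\ge\alpha+\gamma$ and $\psi_{i+1}(x_i)\le\alpha$. Slopes are nondecreasing, so $x_1<x_2<\cdots$ and
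\begin{equation}\label{eq:ladder}
\psi_j(x_i)\ge\alpha+\gamma\ \text{ for }j\le i,\qquad\psi_j(x_i)\le\alpha\ \text{ for }j>i.
\end{equation}

Fix $\e<\gamma a/10$, a horizon $T$ and an algorithm that guarantees $\Exp\Cal_T\le\e T$. By starting from a large $m$ and keeping a run of consecutive indices, we may assume that $m=2^T$ and that every $x_i$ is within $\e$ of $x=x_1$. Draw $y_t\sim\mathrm{Ber}(x)$ independently, and run a binary search over the indices $j$. In round $t$, show the point $x_i$ that halves the surviving indices. Keep those with $j\le i$ if $y_t=1$, and the others if $y_t=0$. Let $\ell$ be the loss that survives and let $\psi$ be its slope. Then
\[
R_T(\ell)=\sum_t\big[\ell(x,p_t)-\ell(x,q_t)\big]+\sum_t\psi(q_t)(y_t-x)-\sum_t\psi(p_t)(y_t-x).
\]
The first sum is at least $-2\e T$, by properness and Lemma~\ref{lem:threshold}. By \eqref{eq:ladder}, we have $(\psi(q_t)-\alpha)(y_t-x)\ge\gamma(1-x)y_t$. So the second sum has mean at least $\gamma x(1-x)T\ge\gamma aT/2$. The third sum is at most $\Cal_T+\sum_t|p_t-x|$, and
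\[
\Exp\sum_t|p_t-x|=\Exp\sum_t\operatorname{sign}(p_t-x)(p_t-y_t)\le\Exp\Cal_T.
\]
Hence $\Exp R_T(\ell)\ge(\gamma a/2-4\e)T>\e T$.
\end{proof}

For example, every finite family admits online recalibration, and so does every equicontinuous one. A family of threshold losses does if and only if its thresholds have no accumulation point in $(0,1)$.

\paragraph{Multiclass prediction.}
On a line, every threshold crossed by a shift is far from $\mu_t$. In higher dimensions a decision boundary can pass through $\mu_t$ and still separate $p_t$ from $q_t$, so the margin is lost. No other method can recover bounded harm.

\begin{theorem}\label{thm:multi}
Let $K\ge3$ and $0<\e\le1/50$, and put $M_0=\lceil(2^b/(2K))^{K-2}\rceil$. Every algorithm with $\Exp\Cal_T\le\e T$ on all sequences with a $b$-bit baseline has, on some such sequence,
\[
\Exp H_T\ge\tfrac1{10}\sqrt{T\min\{T,M_0\}}.
\]
The least $T$ at which $\Exp\Cal_T\le\e T$ and $\Exp H_T\le\e T$ can both be guaranteed for $b$-bit baselines is $\Theta_{K,\e}(2^{(K-2)b})$.
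\end{theorem}

\begin{proof}
\emph{Lower bound.} Consider the $b$-bit forecasts whose first two coordinates are equal and whose first $K-1$ coordinates are at most $1/(2K)$. There are at least $M_0$ of them. Let the baseline cycle through a set $Q$ of $M=\min\{T,M_0\}$ such forecasts. Draw independent uniform signs $\xi_t$. The outcome is class 1 if $\xi_t=1$ and class 2 otherwise.

Consider a user who bets on the likelier of the first two classes and breaks ties on $Q$ by a map $\sigma:Q\to\{\pm1\}$. The bet $a(p)$ equals $\sigma(p)$ on $Q$. Elsewhere it is $1$ if class 1 has at least the probability of class 2, and $-1$ otherwise. The loss vector $\frac12(1-a(p),1+a(p),1,\dots,1)$ is proper, and its regret is $\frac12\sum_t(\sigma(q_t)-a(p_t))\xi_t$. Let $\sigma(q)$ be the sign of $\sum_{t:q_t=q}\xi_t$. Each point of $Q$ is shown at least $T/(2M)$ times, so $\Exp\sum_t\sigma(q_t)\xi_t\ge\sqrt{MT/6}$.

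Outside $Q$ the bet does not depend on $\sigma$, so the rounds with $p_t\notin Q$ contribute zero to $\Exp\sum_ta(p_t)\xi_t$. Let $n$ be the number of other rounds. Forecasts in $Q$ put mass at least $1/2$ on classes that never occur, so $n\le2\Cal_T$. By Cauchy--Schwarz and the orthogonality of martingale increments,
\[
\Exp\sum_{r\in Q}\Big|\sum_{t:p_t=r}\xi_t\Big|\le\sqrt{M\,\Exp n}\le\sqrt{MT}/5.
\]
Thus $\Exp H_T\ge\frac12(1/\sqrt6-1/5)\sqrt{MT}\ge\sqrt{MT}/10$, and some fixed sequence attains this. The bound exceeds $\e T$ whenever $T\le M_0$.

\emph{Upper bound.} Let $d=K-1$ and $\gamma=\e/8$. By Lemma~\ref{lem:cover}, it suffices to encode any slope on the $b$-bit forecasts, to accuracy $2\gamma$, with $O_{K,\e}(2^{(d-1)b})$ bits.

Identify a forecast with its first $d$ coordinates. The function $x\mapsto\inf_q[\ell_K(q)+\langle\psi_\ell(q),x\rangle]$ is concave on $\mathbb R^d$ and $1$-Lipschitz in each coordinate. By properness, $\psi_\ell(q)$ is a supergradient at $q$. Choosing supergradients elsewhere, we extend $-\psi_\ell$ to a map $g:\mathbb R^d\to[-1,1]^d$ with
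\begin{equation}\label{eq:monotone}
\langle g(x)-g(x'),x-x'\rangle\ge0\quad\text{for all }x,x'.
\end{equation}

Take a closed dyadic subcube of $[0,1]^d$ with side $s$ and lowest corner $z$. Call it \emph{rough in direction $i$} if it contains points $x,x'$ with $g_i(x')-g_i(x)>\gamma$. Let $D=\lceil8d/\gamma\rceil$ and $z^\pm=z\pm Dse_i$. Applying \eqref{eq:monotone} to $z^+$ and $x'$ gives $Ds(g_i(z^+)-g_i(x'))\ge-2ds$, so $g_i(z^+)\ge g_i(x')-\gamma/4$. Likewise $g_i(z^-)\le g_i(x)+\gamma/4$. A cube that is rough in direction $i$ therefore has $g_i(z^+)-g_i(z^-)\ge\gamma/2$.

Along a line parallel to $e_i$, the function $g_i$ is nondecreasing. The differences $g_i(z^+)-g_i(z^-)$ over the corners on that line thus sum to at most $4D$. There are $s^{1-d}$ such lines in each direction, so at most $(8dD/\gamma)s^{1-d}$ cubes of side $s$ are rough in some direction.

Starting from $[0,1]^d$, subdivide rough cubes until the side is $2^{-b}$. The resulting tree has
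\[
O_{K,\e}\Big(\sum_{j=0}^b2^{(d-1)j}\Big)=O_{K,\e}(2^{(d-1)b})
\]
nodes. Record the tree, and record $g$ to accuracy $\gamma$ at the corners of its leaves. Every $b$-bit point is a corner of a leaf or lies in a leaf that is not rough, so this is the required encoding.
\end{proof}

The same sum equals $b+1$ when $K=2$, which accounts for the difference between two classes and three. The lower bound also holds for strictly proper losses, since mixing in a small multiple of the squared loss changes the regret arbitrarily little.

\section{Previous Work}

Calibration against an adversary goes back to \citet{FV98}. Its optimal error is now known to grow more slowly than $T^{2/3}$ \citep{DDFGKO25,Noa26}. The closest results to ours are those of \citet{KE17}, \citet{OKS24} and \citet{HTY26}. Like Algorithm~\ref{alg:main}, the original method of Kuleshov and Ermon does not take the loss as input. Its buckets are fixed, however, and its regret bound is linear in $T$ at a fixed resolution.

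Calibeating \citep{FH23} competes with the best relabeling of a baseline that takes few values. \citet{FH26} and \citet{FGM26} do so for many losses at once. Such methods pay for each baseline value, and a $b$-bit baseline can take more than $2^b$ values. U-calibration \citep{KLST23} and online omniprediction \citep{GJRR24,OKK25} also cover large families of losses. They compete with whole classes of predictors, and their bounds for bounded proper losses grow at least as $\sqrt T$. Theorem~\ref{thm:main}(c) uses the standard argument from that literature.

Several of our ingredients have precedents. Constant regret to one distinguished expert under a single loss was obtained by \citet{EKMW08} and \citet{SNL14}. \citet{CV09} use defensive forecasting to obtain constant regret under several mixable losses at once; threshold losses are not mixable. \citet{NZ20} obtain fast rates from the margin created by an option to abstain, which is similar in spirit to our shifts. Splitting frequently used cells is a common device \citep{Sli14}. The binary search adversary is classical \citep{Lit88}, and \citet{KKM16} use it to show that online isotonic regression is impossible with adversarial covariates.

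\section{Discussion and Conclusion}

\paragraph{Online vs batch.}
On i.i.d.\ data, isotonic regression is calibrated \citep{RBRS26} and competes with every monotone map, including the identity, under all bounded proper losses at once \citep{GSTT25}. No assumption on precision is needed. Theorem~\ref{thm:families} shows that this is impossible online, so the two settings differ in which families of losses they can protect. Theorem~\ref{thm:main} restores the guarantees at a cost linear in the number of bits.

\paragraph{Checking rules.}
The harm bound extends to subgroups and time windows. Take countably many rules that select rounds using the past and the current covariates, with prior weights $w_i$. Let each bettor of the second family also draw a rule, and let it stake only on the selected rounds. The proof of Lemma~\ref{lem:regret} then bounds the harm on the rounds selected by rule $i$ by $2N(6b+\ln(1/w_i)+\Lambda)$. With the rules $\{t\ge s\}$ and weights $1/(s(s+1))$, the harm on every window $[s,T]$ is $O(N(b+\log s+\Lambda))$.

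\paragraph{Open questions.}
Corollary~\ref{cor:rate} covers $\delta\le\e^2$. For much larger $\delta$, faster calibration methods may reduce the number of rounds, and we have not determined the rate. We have also not optimized the dependence on $K$ and $\e$ in Theorem~\ref{thm:multi}.

\paragraph{Conclusion.}
A binary forecaster with finite precision can be recalibrated against an adversary at a one-time cost to its users. For $b\ge C\log(1/\e)$, the optimal cost is $\Theta(b/\e)$, and a simple algorithm attains it without knowing anything about the users. Both finite precision and binary outcomes are necessary for such a guarantee.

\end{document}
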